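\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\title{On the Optimality of Rectified Flows with Gradient Fields:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem which links rectified flows to optimal transport. In the form due to Hertrich, Chambolle and Delon, who corrected a statement of Liu, it says that fixed points of the rectification with gradient constraint, couplings with zero loss and optimal couplings are the same, provided that the potential is smooth and the interpolations have full support. The existing proof passes through a Hamilton--Jacobi equation. We replace this part by one application of the chain rule, which shows that a coupling with zero loss is induced by the gradient of a convex function. The whole proof uses only calculus, basic measure theory and the local theory of ODEs. It needs neither rectifiability nor a time derivative of the potential, and full support of the latent distribution is enough. A variant covers velocity fields which are merely continuous.
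\end{abstract}

\section{Introduction}

Given two probability measures $\mu_0$ and $\mu_1$ on $\R^d$, quadratic optimal transport asks for random variables $X_0\sim\mu_0$ and $X_1\sim\mu_1$ whose mean squared distance is as small as possible, see \cite{Villani2003}. In the dynamic description of Benamou and Brenier \cite{BB2000}, the solution has two characteristic features: particles travel on straight lines, and their velocity field is a gradient.

Rectified flows \cite{LCL2023}, like the closely related models from \cite{AV2023,LCBNL2023}, fit a velocity field to the segments from $X_0$ to $X_1$ by least squares. The flow of this field defines a new coupling. Liu \cite{L2022} restricted the fit to gradient fields and stated that the fixed points of the resulting map are exactly the optimal couplings. Hertrich, Chambolle and Delon \cite{HCD2025} disproved this by counterexamples and identified a missing assumption on the supports. The corrected equivalence \cite[Theorem~11]{HCD2025}, whose limits these counterexamples mark, is the theorem which we reprove.

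\paragraph{Outline and Contributions}
After fixing the notation in Section~\ref{sec:backgrounds}, we state the equivalence in Section~\ref{sec:main}, with somewhat weaker assumptions than in \cite{HCD2025}. Its proof has two parts.
\begin{itemize}
\item[-] The main implication leads from zero loss to optimality, and here lies the simplification. If $v_t=\nabla\varphi_t$ has zero loss, then $\Id-tv_t$ is a left inverse of $\Id+tv_0$. Hence $\Id+t\nabla^2\varphi_0$ is invertible for all $t\in[0,1]$, so that $\frac12\|x\|^2+\varphi_0(x)$ is convex.
\item[-] Conversely, fixed points and optimal couplings have zero loss because rectification lowers the transport cost at least by the loss. This idea is Liu's. We prove the inequality directly, without quoting a uniqueness theorem for the continuity equation.
\end{itemize}
Appendix~\ref{app:main} contains the complete argument. Section~\ref{sec:assumptions} is not needed for it. There we show that continuity of the velocity field suffices, which confirms the conjecture from \cite[Section~4.1]{HCD2025} that the smoothness can be lowered. We also show that full support cannot be relaxed to connected support. Section~\ref{sec:conclusions} concludes the paper.

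\paragraph{Related Work}
For the proof of their Theorem~11, the authors of \cite{HCD2025} refer to that of \cite[Theorem~5.6]{L2022}. There, optimality is derived from a lemma which connects straight paths with the Hamilton--Jacobi equation \cite[Section~5.5]{L2022}, and the preservation of marginals rests on a theorem of Kurtz \cite{K2011}. A Hamilton--Jacobi argument is also used in \cite{ZHYL2026} for $p$-th power costs. Chambolle and Hertrich \cite[Theorem~16]{CH2026} prove optimality without assuming a smooth potential. However, they impose conditions on the densities and assume that the coupling is already $N$-cyclically monotone for some $N\geq2$. In our setting, monotonicity is what has to be shown.

Our ingredients are classical. The link between convexity of a potential and the absence of crossing trajectories is familiar from the Burgers equation and from cosmology, where it is combined with optimal transport, see \cite[Section~3]{BFHLMMS2003}. The optimality of gradients of convex functions goes back to \cite{B1987,KS1984}, and transporting test functions along characteristics is a standard method for the continuity equation \cite[Section~8.1]{AGS2008}. Criteria for convexity in terms of injective gradients, related to our Lemma~\ref{lem:ball}, appear in \cite{B1980,GJK1991}.

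\section{Backgrounds on Rectified Flows}\label{sec:backgrounds}

We first recall the setting of \cite{HCD2025,L2022}.

\paragraph{Couplings}
Let $\mu_0$ and $\mu_1$ be probability measures on $\R^d$ with finite second moments. A coupling is a pair $(X_0,X_1)$ with $X_0\sim\mu_0$ and $X_1\sim\mu_1$. It is optimal if it minimizes $\E[\|X_1-X_0\|^2]$ among all couplings or, equivalently, maximizes $\E[\langle X_0,X_1\rangle]$. We write $\mu_t$ for the law of $X_t=(1-t)X_0+tX_1$.

\paragraph{Rectification with Gradient Fields}
We call a Borel map $w\colon[0,1]\times\R^d\to\R^d$ a gradient field if each $w_t$ is the gradient of a function on $\R^d$. For a fixed coupling, consider the problem
\begin{equation}\label{eq:loss}
v\in\argmin_{w\text{ gradient field}}\mathcal L(w),\qquad
\mathcal L(w)\coloneqq\int_0^1\E[\|w_t(X_t)-X_1+X_0\|^2]\,dt,
\end{equation}
and the ODE
\begin{equation}\label{eq:ODE}
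\dot z_t(x)=v_t(z_t(x)),\qquad z_0(x)=x.
\end{equation}
If \eqref{eq:ODE} has a unique solution on $[0,1]$ for $\mu_0$-almost every $x$, we set $Z_t=z_t(X_0)$ and $\mathcal R_p(X_0,X_1)=(Z_0,Z_1)$.

If $v$ is continuous and $\mathcal L(v)=0$, then almost surely
\begin{equation}\label{eq:straight}
v_t(X_t)=X_1-X_0\quad\text{for all }t\in[0,1].
\end{equation}
Indeed, Fubini's theorem gives this for almost every $t$, and both sides are continuous in $t$.

\section{Fixed Points and Optimal Transport}\label{sec:main}

We now state the equivalence and reduce it to two facts, which are both proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $(X_0,X_1)$ be a coupling and let $v_t=\nabla\varphi_t$ solve \eqref{eq:loss}, where $\nabla\varphi_t(x)$ and $\nabla^2\varphi_t(x)$ are continuous in $(t,x)\in[0,1]\times\R^d$. Suppose that $\supp(\mu_t)=\R^d$ either for all $t\in(0,1)$ or for $t=0$. Then $\mathcal R_p(X_0,X_1)$ is well defined, and the following are equivalent:
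\begin{itemize}
\item[(i)] $\mathcal R_p(X_0,X_1)=(X_0,X_1)$;
\item[(ii)] $\mathcal L(v)=0$;
\item[(iii)] $(X_0,X_1)$ is optimal.
\end{itemize}
\end{theorem}

This contains \cite[Theorem~11]{HCD2025}, which assumes full support of the interpolations, rectifiability and $\varphi\in C^{2,1}(\R^d\times[0,1])$, that is, two continuous derivatives in space and one in time. The equality in (i) may be read almost surely or in law. The proof covers both.

\subsection{Straight Paths and Convexity}

Under \eqref{eq:straight}, the starting point of a particle is the differentiable function $X_0=X_t-tv_t(X_t)$ of its current position. So the map $X_0\mapsto X_t$ cannot degenerate at any time, and this bounds the Hessian of $\varphi_0$ from below.

\begin{proposition}[Convexity]\label{prop:convex}
Under the assumptions of Theorem~\ref{thm:main}, let $\mathcal L(v)=0$. Then $u(x)=\frac12\|x\|^2+\varphi_0(x)$ is convex, $X_1=\nabla u(X_0)$ almost surely, and $(X_0,X_1)$ is optimal.
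\end{proposition}

\subsection{Decay of the Transport Cost}

The second fact does not involve the supports. Under a rectifiability assumption it is due to Liu \cite[Section~5]{L2022}.

\begin{lemma}[Cost Decay]\label{lem:decay}
Let $v$ be a solution of \eqref{eq:loss} with the regularity from Theorem~\ref{thm:main}. Then \eqref{eq:ODE} has a unique solution on $[0,1]$ for $\mu_0$-almost every $x$, we have $Z_t\sim\mu_t$ for all $t$, and
\begin{equation}\label{eq:decay}
\E[\|Z_1-Z_0\|^2]\leq\E[\|X_1-X_0\|^2]-\mathcal L(v).
\end{equation}
\end{lemma}

Theorem~\ref{thm:main} follows at once. Since $(Z_0,Z_1)$ is a coupling of $\mu_0$ and $\mu_1$, each of (i) and (iii) gives $\E[\|Z_1-Z_0\|^2]\geq\E[\|X_1-X_0\|^2]$, and hence (ii) by \eqref{eq:decay}. Conversely, assume (ii). Then $t\mapsto X_t$ solves the ODE by \eqref{eq:straight}, so uniqueness gives (i), and Proposition~\ref{prop:convex} gives (iii).

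\section{Regularity and Support}\label{sec:assumptions}

Next, we examine the two assumptions of Theorem~\ref{thm:main}. The proofs are collected in Appendix~\ref{app:assumptions}.

\subsection{Continuous Velocity Fields}

The Hessian can be avoided in Proposition~\ref{prop:convex}, because it is enough that no two particles collide.

\begin{lemma}\label{lem:ball}
Let $u\in C^1(\R^d)$ be such that $T_t=(1-t)\Id+t\nabla u$ is injective for every $t\in(0,1]$. Then $u$ is convex.
\end{lemma}

For a field which is only continuous, the ODE may have several solutions. As in \cite{CH2026}, we then use the superposition principle in place of the flow. This is the only point where we quote it.

\begin{corollary}\label{cor:continuous}
Let $v_t=\nabla\varphi_t$ be a solution of \eqref{eq:loss} which is continuous on $[0,1]\times\R^d$, and assume the support condition of Theorem~\ref{thm:main}. Then (ii) and (iii) are equivalent. If \eqref{eq:ODE} has a unique solution on $[0,1]$ for $\mu_0$-almost every $x$, they are also equivalent to (i).
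\end{corollary}

Continuity cannot simply be omitted: \cite[Remark~12]{HCD2025} provides a non-optimal coupling with zero loss and Gaussian $\mu_0$ whose initial velocity has a jump.

\subsection{Connected Supports}

The counterexample in \cite[Proposition~10]{HCD2025} has disconnected supports. The following variation of it shows that the equivalence can fail even for convex supports and a polynomial potential.

\begin{proposition}\label{prop:example}
Let $\xi$ be a symmetric real random variable with $\E[\xi^2]=1$, and set $X_0=\xi\,(-2,1)$ and $X_1=\xi\,(2,1)$. Then the gradient of
\[
\varphi_t(x)=4x_1x_2-2(4t-2)x_2^2
\]
has zero loss, and $(X_0,X_1)$ is a fixed point of $\mathcal R_p$ which is not optimal. For Gaussian $\xi$, the support of each $\mu_t$ is a line.
\end{proposition}

\begin{remark}
To recover \cite[Proposition~10]{HCD2025}, take $\xi=\pm1$ and an independent random vector $N$ with $\|N\|\leq0.3$. The couplings considered there are $(X_0+N,X_1+N)$ and $(X_0+N,-X_1+N)$. They have the same marginals and the costs $16$ and $4$. As in \cite{HCD2025}, they have zero loss for the potentials $4x_1\chi(x_2)$ and $2x_2\chi(x_1)$, respectively, where $\chi$ is smooth and equals the sign function outside $(-\frac12,\frac12)$. Hence both are fixed points.
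\end{remark}

\section{Conclusions}\label{sec:conclusions}

With full support, the optimality of fixed points of $\mathcal R_p$ comes down to a statement about the initial velocity alone: if a gradient map is reached from the identity along straight lines which never meet, then its potential is convex. The velocities at later times only serve to exclude collisions, so no evolution equation for the potential is needed. For a standard normal latent distribution, the support condition is automatic.

\paragraph{Limitations and Open Questions}
Like \cite[Theorem~11]{HCD2025}, our results concern the quadratic cost, whereas the Hamilton--Jacobi approach of \cite{L2022} is formulated for more general convex costs. We also take the regularity of the minimizer in \eqref{eq:loss} as given. Whether the iterates of $\mathcal R_p$ converge, and whether their limits have a continuous velocity field, is not addressed here.

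\begin{thebibliography}{99}

\bibitem{AV2023}
M.~S. Albergo and E.~Vanden-Eijnden.
\newblock Building normalizing flows with stochastic interpolants.
\newblock In {\em International Conference on Learning Representations}, 2023.

\bibitem{AGS2008}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\newblock {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
\newblock Birkh\"auser, second edition, 2008.

\bibitem{B1980}
J.~M. Ball.
\newblock Strict convexity, strong ellipticity, and regularity in the calculus of variations.
\newblock {\em Mathematical Proceedings of the Cambridge Philosophical Society}, 87:501--513, 1980.

\bibitem{BB2000}
J.-D. Benamou and Y.~Brenier.
\newblock A computational fluid mechanics solution to the {M}onge--{K}antorovich mass transfer problem.
\newblock {\em Numerische Mathematik}, 84:375--393, 2000.

\bibitem{B1987}
Y.~Brenier.
\newblock D\'ecomposition polaire et r\'earrangement monotone des champs de vecteurs.
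\newblock {\em Comptes Rendus de l'Acad\'emie des Sciences Paris, S\'erie I}, 305:805--808, 1987.

\bibitem{BFHLMMS2003}
Y.~Brenier, U.~Frisch, M.~H\'enon, G.~Loeper, S.~Matarrese, R.~Mohayaee, and A.~Sobolevski\u{\i}.
\newblock Reconstruction of the early {U}niverse as a convex optimization problem.
\newblock {\em Monthly Notices of the Royal Astronomical Society}, 346:501--524, 2003.

\bibitem{CH2026}
A.~Chambolle and J.~Hertrich.
\newblock Limit points of reflow with minibatch optimal transport.
\newblock {\em arXiv preprint arXiv:2608.07042}, 2026.

\bibitem{GJK1991}
A.~Griewank, H.~T. Jongen, and M.~K. Kwong.
\newblock The equivalence of strict convexity and injectivity of the gradient in bounded level sets.
\newblock {\em Mathematical Programming}, 51:273--278, 1991.

\bibitem{H2002}
P.~Hartman.
\newblock {\em Ordinary Differential Equations}.
\newblock SIAM, second edition, 2002.

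\bibitem{HCD2025}
J.~Hertrich, A.~Chambolle, and J.~Delon.
\newblock On the relation between rectified flows and optimal transport.
\newblock {\em Advances in Neural Information Processing Systems}, 38, 2025. arXiv:2505.19712.

\bibitem{KS1984}
M.~Knott and C.~S. Smith.
\newblock On the optimal mapping of distributions.
\newblock {\em Journal of Optimization Theory and Applications}, 43:39--49, 1984.

\bibitem{K2011}
T.~G. Kurtz.
\newblock Equivalence of stochastic equations and martingale problems.
\newblock In {\em Stochastic Analysis 2010}, pages 113--130. Springer, 2011.

\bibitem{LCBNL2023}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
\newblock Flow matching for generative modeling.
\newblock In {\em International Conference on Learning Representations}, 2023.

\bibitem{L2022}
Q.~Liu.
\newblock Rectified flow: A marginal preserving approach to optimal transport.
\newblock {\em arXiv preprint arXiv:2209.14577}, 2022.

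\bibitem{LCL2023}
X.~Liu, C.~Gong, and Q.~Liu.
\newblock Flow straight and fast: Learning to generate and transfer data with rectified flow.
\newblock In {\em International Conference on Learning Representations}, 2023.

\bibitem{Villani2003}
C.~Villani.
\newblock {\em Topics in Optimal Transportation}.
\newblock American Mathematical Society, 2003.

\bibitem{ZHYL2026}
L.~Zhang, R.~Huang, Y.~Yu, and L.~Li.
\newblock Potential matching optimal transport: Continuous normalizing flows for exact $p$-{W}asserstein dynamics.
\newblock {\em arXiv preprint arXiv:2608.05666}, 2026.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Set $T_t=\Id+tv_0$ and $S_t=\Id-tv_t$. By \eqref{eq:straight}, we have almost surely $X_t=T_t(X_0)$ and $X_0=S_t(X_t)$. In particular, $X_1=\nabla u(X_0)$.

Either support condition gives $\supp(\mu_0)=\R^d$. Indeed, under the first one, the closed set $S_t^{-1}(\supp(\mu_0))$ has full $\mu_t$-measure and thus equals $\R^d$ for $t\in(0,1)$, so every $x=\lim_{t\to0}S_t(x)$ lies in $\supp(\mu_0)$. Hence $S_t(T_t(X_0))=X_0$ extends by continuity to
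\begin{equation}\label{eq:left_inverse}
S_t(T_t(x))=x\quad\text{for all }x\in\R^d,\ t\in[0,1].
\end{equation}

By the chain rule, the Jacobian $\Id+t\nabla^2\varphi_0(x)$ of $T_t$ is invertible for all $t\in[0,1]$. An eigenvalue $\lambda\leq-1$ of the symmetric matrix $\nabla^2\varphi_0(x)$ would make it singular at $t=-1/\lambda$. So $\nabla^2u=\Id+\nabla^2\varphi_0$ is positive definite everywhere, and $u$ is convex.

Finally, let $u^*(y)=\sup_x\{\langle x,y\rangle-u(x)\}$. Convexity and $X_1=\nabla u(X_0)$ give $u(X_0)+u^*(X_1)=\langle X_0,X_1\rangle$. Both summands are integrable, since their sum is integrable and $u$ and $u^*$ have affine lower bounds. Thus every coupling $(Y_0,Y_1)$ of $\mu_0$ and $\mu_1$ satisfies
\[
\E[\langle Y_0,Y_1\rangle]\leq\E[u(Y_0)]+\E[u^*(Y_1)]=\E[\langle X_0,X_1\rangle].\qedhere
\]
\end{proof}

For Lemma~\ref{lem:decay} we use the basic theorem on ODEs \cite[Chapter~V, Theorem~3.1]{H2002}. If $v$ and its spatial Jacobian are continuous, then there is a unique maximal solution through each point $(t_0,x)$, and its value at time $t$ is a $C^1$ function of $(t,t_0,x)$ on a relatively open domain.

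\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Since $\mathcal L(v)\leq\mathcal L(0)<\infty$, the field $v$ solves a least squares problem over the linear space of gradient fields in $L^2(dt\otimes\mu_t)$. So the residual $R_t=X_1-X_0-v_t(X_t)$ satisfies
\begin{equation}\label{eq:orthogonal}
\int_0^1\E[\langle w_t(X_t),R_t\rangle]\,dt=0
\end{equation}
for every $w$ in this space. The choice $w=v$ gives
\begin{equation}\label{eq:pythagoras}
\int_0^1\E[\|v_t(X_t)\|^2]\,dt=\E[\|X_1-X_0\|^2]-\mathcal L(v).
\end{equation}

For $s\in(0,1]$, let $U_s$ be the open set of all $x$ for which $z_t(x)$ exists on $[0,s]$. The map $(t,x)\mapsto(t,z_t(x))$ is a $C^1$ diffeomorphism from $[0,s]\times U_s$ onto a relatively open subset of $[0,s]\times\R^d$, with the backward flow as its inverse. Given $f\in C_c^1(U_s)$, define $\psi_t(z_t(x))=f(x)$ on this subset and $\psi=0$ elsewhere. Then $\psi\in C_c^1([0,s]\times\R^d)$ and $\partial_t\psi_t+\langle\nabla\psi_t,v_t\rangle=0$. Therefore,
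\[
\E[\psi_s(X_s)]-\E[f(X_0)]
=\int_0^s\E\Big[\frac{d}{dt}\psi_t(X_t)\Big]\,dt
=\int_0^s\E[\langle\nabla\psi_t(X_t),R_t\rangle]\,dt=0,
\]
by \eqref{eq:orthogonal} with $w_t=\nabla\psi_t$ for $t\leq s$ and $w_t=0$ for $t>s$. As $f$ is arbitrary, this means
\begin{equation}\label{eq:push}
(z_s)_\#(\mu_0|_{U_s})=\mu_s|_{z_s(U_s)}\leq\mu_s.
\end{equation}
Consequently,
\begin{equation}\label{eq:energy}
\int_0^1\int_{U_t}\|\dot z_t(x)\|^2\,d\mu_0(x)\,dt\leq\int_0^1\E[\|v_t(X_t)\|^2]\,dt<\infty.
\end{equation}
So for $\mu_0$-almost every $x$ the maximal solution has finite length, cannot blow up, and exists on $[0,1]$. Now \eqref{eq:push} is an inequality between probability measures, hence an equality, that is, $Z_s\sim\mu_s$. Finally, \eqref{eq:decay} follows from $\|Z_1-Z_0\|^2\leq\int_0^1\|\dot Z_t\|^2\,dt$ together with \eqref{eq:energy} and \eqref{eq:pythagoras}.
\end{proof}

\section{Proofs from Section~\ref{sec:assumptions}}\label{app:assumptions}

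\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Fix $x\in\R^d$ and $r>0$, and let $y$ minimize $h=u-\langle\nabla u(x),\cdot\rangle$ over the closed ball of radius $r$ around $x$. The first-order condition reads $\nabla u(y)-\nabla u(x)=-\lambda(y-x)$ for some $\lambda\geq0$. Hence
\[
T_t(y)-T_t(x)=(1-t-t\lambda)(y-x)=0\quad\text{for}\quad t=\frac1{1+\lambda}\in(0,1],
\]
and injectivity gives $y=x$. Since $r$ is arbitrary, $x$ minimizes $h$ on $\R^d$. So $u$ lies above each of its tangent planes and is convex.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:continuous}]
Assume (ii). The derivation of \eqref{eq:left_inverse} uses only the continuity of $v$. It shows that $T_t=\Id+tv_0=(1-t)\Id+t\nabla u$ is injective. So $u$ is convex by Lemma~\ref{lem:ball}, and the last paragraph of the proof of Proposition~\ref{prop:convex} gives (iii). If the ODE is uniquely solvable, then \eqref{eq:straight} gives (i).

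For the converse implications, note that \eqref{eq:orthogonal} and \eqref{eq:pythagoras} require no regularity. For $\psi\in C_c^\infty((0,1)\times\R^d)$, equation \eqref{eq:orthogonal} yields
\[
\int_0^1\int(\partial_t\psi_t+\langle\nabla\psi_t,v_t\rangle)\,d\mu_t\,dt=\int_0^1\E\Big[\frac{d}{dt}\psi_t(X_t)\Big]\,dt=0,
\]
that is, $\partial_t\mu_t+\Div(v_t\mu_t)=0$. The superposition principle \cite[Theorem~8.2.1]{AGS2008} applies to any weakly continuous curve of probability measures which solves this equation with a Borel field $v\in L^2(dt\otimes\mu_t)$. It provides a random absolutely continuous curve $Z$ with $\dot Z_t=v_t(Z_t)$ for almost every $t$ and $Z_t\sim\mu_t$ for all $t$. By Jensen's inequality and \eqref{eq:pythagoras}, this curve satisfies \eqref{eq:decay}. Thus (iii) implies (ii). If the ODE is uniquely solvable, then $(Z_0,Z_1)$ has the law of $\mathcal R_p(X_0,X_1)$, so (i) implies (ii) as well.
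\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
We have $X_t=\xi\,(4t-2,1)$ and $\nabla\varphi_t(x)=(4x_2,\,4x_1-4(4t-2)x_2)$. Hence $\nabla\varphi_t(X_t)=(4\xi,0)=X_1-X_0$, and the loss is zero. The ODE is linear and has $X_t$ as its unique solution starting at $X_0$, so the coupling is a fixed point. Its cost is $16$. By the symmetry of $\xi$, the pair $(X_0,-X_1)$ has the same marginals, and its cost is $4$. The claim on the supports follows from the formula for $X_t$.
\end{proof}

\end{document}
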